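# Overlapping Counterfactuals and the Cost of Maximum Entropy Updating

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hunter proposed giving causal information to maximum entropy updating as probabilities of counterfactuals, interpreted over orderings of possible worlds. When every antecedent specifies all the causal factors, his update preserves the distribution of the causes and is easy to compute. This paper shows how badly both properties can fail when antecedents overlap. The prior is uniform, there are $n$ causal factors and one effect, and each constraint says that some condition would certainly produce the effect. Half of the prior then survives, so the guess $1/2$ is within $1/4$ of the posterior probability of a cause. Any fixed improvement on $1/4$ is shown to be NP-hard, even when time is measured against the number $N=2^n$ of causal states. Under the Exponential Time Hypothesis it cannot be achieved in time $2^{O(N^{1-\varepsilon})}$, although time $2^N N^{O(1)}$ suffices for the exact answer. These bounds hold for antecedents that are conjunctions of literals, and also for antecedents true in at most three states. With at most two states, randomized approximation takes time polynomial in $N$. The proof rests on an example in which information about the effect raises the probability that all the causes occur from $2^{-n}$ to about $1/2$.

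**KEYWORDS:** *maximum entropy updating, counterfactuals, Pearl's puzzle, causal reasoning, hardness of approximation*

## INTRODUCTION

Pearl objected that maximum entropy updating (MAXENT) makes independent causes dependent when it is told how they influence an effect. Hunter [1] replied that the information should be expressed by counterfactuals. His Theorem 2 treats antecedents that fix the value of every causal factor. For these, the prior over the causes is preserved, and the update can be carried out on the worlds without visiting the far larger space of their orderings.

Ordinary causal knowledge seldom mentions every factor. Hunter therefore also considers "if Al were to go to the party, Clyde would go" together with "if Bill were to go, Clyde would go." These produce a mild dependence between Al and Bill. He defends it, and recommends that such dependencies be calculated from the theory instead of being guessed.

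This paper takes up that recommendation for information of the same form, with a uniform prior and $n$ factors. It establishes three things.

1. The update can move at most half of the prior, and a simple rule about party guests asymptotically attains this bound.
2. Under the Exponential Time Hypothesis, predicting where that half goes takes time doubly exponential in $n$. The error threshold and the coefficient of $n$ in the top exponent are both optimal.
3. Approximation is possible in randomized time polynomial in the number of worlds if each antecedent holds in at most two causal states. At three states it is NP-hard.

Later treatments of Pearl's puzzle, such as those of Lukasiewicz [2] and Janzing [3], protect the causes by maximizing entropy in causal order. On the computational side, Tatti [4] shows that ordinary MAXENT queries are PP-hard. That hardness comes from the exponential number of worlds, whereas here an algorithm may list the worlds. Agrawal, Wang and Ye [5] show that computing the parameters of a maximum entropy distribution on permutations is #P-hard, for constraints on positions. Closest to the present setting is work on conjunctions of conditionals in van Fraassen's model [6]. Tyszkiewicz, Hoffmann and Ramer [7] evaluate a conjunction of $j$ conditionals in $2^{O(j)}$ steps, and recurrence (2) below is a form of a known one (see [8]). I know of no earlier lower bound for Hunter's update.

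The next section defines the update and gives the upper bounds. The third presents the example, the fourth states the lower bound, and the last considers objections and limitations. Proofs are in the appendix.

## UPDATING ON COUNTERFACTUALS

Let $A_1,\dots,A_n$ be causal factors for $C$. A *state* is an assignment of truth values to the factors, so there are $N=2^n$ states. Write $\mathbf 1$ for the state in which every factor is true. Each state $s$ gives a *positive* world $s^+$, where $C$ holds, and a *negative* world $s^-$, where it fails.

Following [1], the probability space is the set of linear orderings of the $2N$ worlds, and the first world is the actual one. An *antecedent* is a nonempty set $X$ of states. The counterfactual $X\mathbin{\Box\!\!\to}C$ is true in an ordering if the first world with state in $X$ is positive. An antecedent is *conjunctive* if it is defined by a conjunction of literals, that is, of factors and negated factors.

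A *base* $H$ is a family of antecedents, given as a list. It stands for the constraints
$$\operatorname{Prob}(X\mathbin{\Box\!\!\to}C)=1,\qquad X\in H.$$
These constraints are compatible with every distribution on the causes, since they hold in any ordering that puts all the positive worlds first.

The prior on orderings is uniform throughout, and MAXENT conditions it on the counterfactuals. Let $Z(H)$ be the prior probability that they are all true, and let $Q_H$ be the posterior distribution of the actual state. Write $H-s$ for the family of antecedents in $H$ that do not contain $s$, and put
$$\rho_H(s)=\frac{Z(H-s)}{Z(H)}.$$
With $D=\bigcup H$, conditioning on the first world gives
$$Q_H(s)=\begin{cases}\rho_H(s)/(2N),&s\in D,\\ 1/N,&s\notin D.\end{cases}\tag{1}$$

For Al and Bill, $Z=1/3$, and the states $AB,A\bar B,\bar AB,\bar A\bar B$ receive probabilities $3/8,\,3/16,\,3/16,\,1/4$. The table in [1] gives $0.4,\,0.2,\,0.2,\,0.2$. Those figures result if the two counterfactuals are treated as independent when neither antecedent holds. The dependence is mild on either calculation.

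**THEOREM 1.** *Let the prior be uniform and let $H$ be a base.*

*(i) $Q_H(s)\ge 1/(2N)$ for every state $s$. Hence $1/4\le Q_H(A_1)\le 3/4$.*

*(ii) $Q_H$ can be computed exactly in time $2^N(N+|H|)^{O(1)}$.*

*(iii) Suppose that every antecedent contains at most two states, or that every antecedent is a conjunction of unnegated factors. Then a randomized algorithm estimates $Q_H(A_1)$ to within $\delta$, with probability at least $2/3$, in time polynomial in $N$ and $1/\delta$.*

Clause (iii) covers, for instance, conjunctions that omit at most one factor. This is one step beyond the case that Hunter solved.

## A LARGER PARTY

Suppose that $n$ guests are invited besides Clyde, who dislikes small gatherings. For each group of $k$ guests, we learn that Clyde would go if that group were to go. Call the resulting base the *quorum base* $R_{n,k}$. Its antecedents are the conjunctions of $k$ distinct unnegated factors. Hunter's example is $R_{2,1}$.

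The outcome changes abruptly when $k$ passes $\log n$. (Logarithms are to base 2.)

**THEOREM 2.** *Fix $\varepsilon>0$, let $n\to\infty$, and let $Q$ be the posterior for $R_{n,k}$ under the uniform prior.*

*(i) If $1\le k\le(1-\varepsilon)\log n$, the distribution of $(A_1,A_2)$ tends to the uniform distribution.*

*(ii) If $(1+\varepsilon)\log n\le k\le n/3$, then $Z(R_{n,k})=(1+o(1))2^{-n}$. Moreover, $Q$ is within $o(1)$ in total variation of the equal mixture of the uniform distribution and the point mass at $\mathbf 1$.*

The limiting probabilities are as follows.

| | $Q(A_1)$ | $Q(A_1\mid A_2)$ | $Q(A_1\mid\bar A_2)$ |
|---|---|---|---|
| Case (i) | 1/2 | 1/2 | 1/2 |
| Case (ii) | 3/4 | 5/6 | 1/2 |

In case (ii) we have been told only about Clyde's dispositions, yet we now give even odds that every guest attends. By Theorem 1(i), no base can move more than half of the prior, so the example is extremal.

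The reason is that an ordering can satisfy the constraints in two quite different ways. It can start with enough ordinary positive worlds to meet every antecedent, which takes roughly $2^k k\ln(n/k)$ worlds, each costing a factor $1/2$. Or it can put the single world $\mathbf 1^+$ near the front, at a cost of about $2^{-n}$. Above the threshold the second way is much cheaper.

## THE COST OF OVERLAP

Theorem 1 offers two general methods. One ignores the information and errs by at most $1/4$. The other is exact and takes about $2^{2^n}$ steps. The main result says that in the worst case there is essentially nothing between them.

The Exponential Time Hypothesis (ETH) is used through its consequence that satisfiability of 3-CNF formulas with $\mu$ clauses cannot be decided in time $2^{o(\mu)}$ [9].

**THEOREM 3.** *Fix $0<\delta<1/4$ and $0<\varepsilon<1$. Consider the problem of estimating $Q_H(A_1)$ to within $1/4-\delta$, under the uniform prior, for either of these classes of bases:*

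*(a) every antecedent is conjunctive;*

*(b) every antecedent contains at most three states.*

*If the problem can be solved in time polynomial in $N=2^n$, then $\mathrm P=\mathrm{NP}$. If it can be solved in time*
$$2^{O(N^{1-\varepsilon})}=2^{O(2^{(1-\varepsilon)n})},$$
*then ETH is false.*

The proof is a deterministic Turing reduction. By repeating each call and taking the median, it also excludes randomized algorithms under the randomized forms of the two hypotheses. Theorem 1(iii) then shows that negations are needed in (a), and that "three" cannot be replaced by "two" in (b).

The quorum base is used twice. First, it can concentrate the movable half of the probability on two chosen states, one satisfying $A_1$ and one not. They divide that half in proportion to their values of $\rho$. Even a poor estimate of $Q(A_1)$ therefore compares two such values, and repeated comparisons yield an estimate of $Z$.

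Second, a quorum base can be attached to each edge of a graph so that an early world at either endpoint satisfies it. Early worlds are improbable, so $Z$ is governed by the size of a smallest vertex cover. For conjunctive antecedents, the graph must be laid out using barely more states than it has vertices.

## DISCUSSION

One might object that probabilistic inference is hard in any formalism. But for the information considered here, the alternatives are easy once the worlds are listed. The conditional probabilities $\operatorname{Prob}(C\mid X)=1$ simply delete some negative worlds. Hunter's strong reading of a counterfactual replaces $X$ by its individual states, and his own algorithm then applies. The second exponential comes from evaluating overlapping antecedents in a common ordering.

One might also blame the use of certainty. Suppose each counterfactual is instead assigned probability $1-N^{-4}$. This is consistent, as one sees by mixing an ordering that has all positive worlds first with one that has all negative worlds first. The MAXENT posterior is uniform on the orderings that satisfy all the counterfactuals, since equalizing their probabilities preserves the constraints and can only increase entropy. Those orderings have total probability at least $1-|H|N^{-4}$, which is $1-o(1)$ in both classes. Theorem 3 therefore holds for these constraints too.

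The proof also bears on conditionals more generally. The number $Z(H)$ is the probability of a conjunction of conditionals in van Fraassen's model, with equally likely worlds. Equation (5) below shows that approximating it within a factor $2^{N^{1-\varepsilon}}$ is NP-hard, even when the worlds are listed.

There are three limitations. Theorems 1 and 2 concern the uniform prior. No lower bound is proved here for a fixed constraint probability such as $0.9$. Finally, the hard bases contain exponentially many counterfactuals in $n$. This last feature is unavoidable, because recurrence (2) has at most $2^{|H|}$ subproblems.

## APPENDIX

We use three standard descriptions of the prior.

- **Draws.** Draw worlds independently and uniformly, and order them by first appearance.
- **Arrivals.** Let each world be drawn at the times of its own Poisson process of rate 1.
- **Real numbers.** Give each state an independent uniform $u_s\in[-1,1]$. States appear in decreasing order of $|u_s|$, and the first world with state $s$ has the sign of $u_s$. This determines the actual state and the truth of every $X\mathbin{\Box\!\!\to}C$.

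It follows that $Z$ is unchanged by relabeling states, adding unused states, or adding a factor that no antecedent mentions. It is also multiplicative over bases that involve disjoint sets of states.

In the third description, $\{s,t\}\mathbin{\Box\!\!\to}C$ says that $u_s+u_t>0$. A *star* consists of antecedents $\{s,y\}$ with one center $s$ and $M$ leaves $y$. It is satisfied when $u_s$ exceeds every $-u_y$, so it has $Z=1/(M+1)$.

### The Upper Bounds

**Proof of Theorem 1.** If the first draw is $s^+$, the later draws need only satisfy $H-s$. If it is $s^-$ with $s\in D$, a counterfactual fails. A first draw with state outside $D$ is irrelevant. This proves (1). Clearly $\rho_H(s)\ge1$, which gives (i). Equation (1) also shows that $\rho_H(s)\le2N$.

For nonempty $H$, summing (1) gives
$$Z(H)=\frac1{2|D|}\sum_{s\in D}Z(H-s),\qquad Z(\emptyset)=1.\tag{2}$$
Each subproblem is determined by a set of removed states, so there are at most $2^N$ of them. All their values have denominators dividing $(2N)!$. This proves (ii).

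If antecedents have at most two states, $2^NZ(H)$ is the volume of the part of $[-1,1]^N$ cut out by inequalities $u_s+u_t\ge0$ and $u_s\ge0$. This polytope contains $[0,1]^N$. Dyer, Frieze and Kannan [10] show that the volume of a convex body, given by a membership test and inscribed and circumscribed balls, can be estimated to relative error $\delta$ in randomized time polynomial in the input size and $1/\delta$. Apply this to $H$ and to each $H-s$, reduce the failure probability by repetition, and use (1).

If the antecedents are conjunctions of unnegated factors, every ordering that begins with $\mathbf 1^+$ satisfies them. Then $Z(H)\ge1/(2N)$, and rejection sampling suffices. ∎

### Quorums

Identify an assignment to $d$ factors with a subset of $[d]=\{1,\dots,d\}$. Put $L=d\lceil\log d\rceil$.

**LEMMA 1.** *Fix $\varepsilon>0$ and an integer $J\ge0$. Let $(1+\varepsilon)\log d\le k\le d/3$, and let $Y$ be a collection of at most $J$ proper subsets of $[d]$. Draw $L$ independent uniform subsets of $[d]$, with independent fair signs. Call a negative draw "exposed" if it has a $k$-subset contained in no member of $Y$ and in no positive draw other than $[d]$. Then, uniformly in $Y$ and $k$:*

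*(a) with probability $1-O(4^{-d})$, more than $J$ draws are exposed;*

*(b) if $Y$ is empty, then with probability $1-e^{-\Omega(d)}$ there is a negative draw and the first one is exposed.*

**Proof.** Choose $\eta>0$ so small that
$$\theta=1-\frac{1/4-\eta}{1/2+\eta}\quad\text{satisfies}\quad(1+\varepsilon)\log(1/\theta)>1.$$
Call a draw *large* if it has more than $(1/2+\eta)d$ elements. By Hoeffding's inequality this has probability at most $e^{-2\eta^2d}$. For a suitable constant $J'$, the probability of more than $J'$ large draws is at most $(Le^{-2\eta^2d})^{J'}=O(4^{-d})$. The probability of fewer than $L/3$ negative draws is $e^{-\Omega(L)}=O(4^{-d})$.

Condition on the signs and the positive draws, and suppose there are at least $L/3$ negative draws and at most $J'$ large positive ones. Choose an element outside each member of $Y$ and outside each large proper positive draw. Call the resulting set $I_0$, so that $|I_0|\le J+J'$.

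Call a negative draw $y$ *typical* if $d/3\le|y|\le(1/2+\eta)d$ and $|y\setminus x|\ge(1/4-\eta)d$ for every positive draw $x$ that is not large. By Hoeffding's inequality and a union bound, $y$ is typical with probability $1-e^{-\Omega(d)}$.

A typical $y$ containing $I_0$ is exposed. To see this, sample $k-|I_0|$ elements of $y$ independently and uniformly. Each positive draw that is not large contains at most a fraction $\theta$ of $y$. The probability that some such draw contains the whole sample is therefore at most $L\theta^{k-|I_0|}$, which is below 1 for large $d$. Take a sample for which none does, add $I_0$, and enlarge the result within $y$ to size $k$.

The negative draws are thus conditionally independent, and each is exposed with probability at least $2^{-J-J'}-o(1)$. The probability that at most $J$ are exposed is $e^{-\Omega(L)}$. This proves (a).

For (b), with probability $1-e^{-\Omega(d)}$ no positive draw is large, so that $I_0$ is empty, and the first negative draw exists and is typical. ∎

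**LEMMA 2.** *Fix $\varepsilon,\gamma>0$. Let there be $d+1$ factors, so that $N=2^{d+1}$. Let $a,b$ be the two states in which the last $d$ factors are true, with $A_1$ true in $a$. Let $H$ be a base with $D=\bigcup H$ and $|D|\le2^{(1-\gamma)d}$. Form $H'$ by adding to $H$ either*

*(a) the quorum base $R_{d,k}$ on the last $d$ factors, where $(1+\varepsilon)\log d\le k\le d/3$; or*

*(b) all sets $\{a,b,y\}$ with $y\notin D\cup\{a,b\}$.*

*Then, uniformly as $d\to\infty$,*
$$Z(H')\le(1+o(1))\,\frac{Z(H-a)+Z(H-b)}{N},\tag{3}$$
$$Q_{H'}(A_1)=\frac14+\frac\alpha2+o(1),\qquad\text{where }\ \alpha=\frac{\rho_H(a)}{\rho_H(a)+\rho_H(b)}.\tag{4}$$

**Proof.** Consider case (b) first. If $|u_a|>|u_b|$, the new counterfactuals reduce to a star centered at $a$ with $(1-o(1))N$ leaves. This star and $H-a$ involve disjoint sets of states. The probability that both are satisfied is therefore $(1+o(1))Z(H-a)/N$. Adding the corresponding term for $b$ gives (3).

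For case (a), generate the draws in two stages. Take an independent uniform sequence $\xi$ of worlds. Replace its terms with state in $D$ by successive terms of a second sequence $\zeta$, drawn independently and uniformly from the worlds with state in $D$. The result is again an independent uniform sequence, and whether it satisfies $H$ depends only on $\zeta$. Lemma 1 will be applied to the projections of $\xi_1,\dots,\xi_L$ on the last $d$ factors.

*Suppose that neither $a^+$ nor $b^+$ occurs among the first $L$ draws.* Choose a constant $J$ with $(L2^{-\gamma d})^J=O(4^{-d})$. Condition on $\zeta$, and let $Y$ consist of those projections of $\zeta_1,\dots,\zeta_J$ that are proper subsets of $[d]$. Except with probability $O(4^{-d})$, at most $J$ of the first $L$ terms are replaced and more than $J$ are exposed. An exposed term then survives. It has a $k$-subset contained in no positive draw among the first $L$, so the corresponding counterfactual fails. This case contributes $O(4^{-d})Z(H)$ to $Z(H')$, which is negligible in (3) because $Z(H)\le Z(H-a)$.

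*Suppose that the first occurrence of $a^+$ or $b^+$ is an $a^+$ in position $i\le L$.* Draw $i$ equals $a^+$ with probability $1/(2N)$. The sequence with that position deleted is independent of draw $i$ and must satisfy $H-a$. Generate this shortened sequence in two stages as above, and condition on a $\zeta$ that satisfies $H-a$. Except with probability $e^{-\Omega(d)}$, none of its first $L$ terms is replaced and its first negative term is exposed, with $Y$ empty. The quorum base can then hold only if $\xi_1,\dots,\xi_{i-1}$ are all positive. The total contribution is at most
$$\frac{Z(H-a)}{2N}\sum_{i=1}^L\bigl(2^{1-i}+e^{-\Omega(d)}\bigr)\le(1+o(1))\frac{Z(H-a)}N.$$
The same argument applies to $b^+$, and (3) follows.

In both cases every new antecedent contains $a$ and $b$. Hence $H'-a=H-a$ and $H'-b=H-b$. By (1) and (3),
$$Q_{H'}(a)\ge\frac\alpha2-o(1),\qquad Q_{H'}(b)\ge\frac{1-\alpha}2-o(1).$$
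Every other state has probability at least $1/(2N)$. These lower bounds sum to $1-o(1)$, which gives (4). ∎

**Proof of Theorem 2.** For (i), put $T=\lceil2^k\ln(2n^k)\rceil=o(n)$. The first $T$ draws miss some antecedent with probability at most $n^k(1-2^{-k})^T\le1/2$. Independently, they are all positive with probability $2^{-T}$. Thus $Z\ge2^{-T-1}$, and every state has posterior probability at most $2^{T+1-n}$. The entropy of $Q$ is therefore $n-o(n)$ bits. By subadditivity over disjoint pairs of factors, and by symmetry, $(A_1,A_2)$ has entropy $2-o(1)$. Its distribution consequently tends to the uniform one.

For (ii), use Lemma 2(a) with $H$ empty and $d=n$. The extra factor does not affect $Z$, so $Z(R_{n,k})\le(1+o(1))2^{-n}$. By (1),
$$Q(\mathbf 1)=\frac1{2^{n+1}Z(R_{n,k})}\ge\frac12-o(1).$$
Every other state has probability at least $2^{-n-1}$. This proves the assertion about total variation. It also forces $Q(\mathbf 1)\to1/2$, which gives the asymptotic value of $Z$. ∎

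### From Posteriors to $Z$

The telescoping product in the next lemma is a familiar device in approximate counting, as is the later use of gadgets to make optimal solutions dominate a sum (see Jerrum, Valiant and Vazirani [11]).

**LEMMA 3.** *Fix $0<\gamma\le1$, and suppose an estimator with error at most $1/4-\delta$ is available for one of the classes in Theorem 3. Let $H$ be a base in that class on $m$ factors, and let $s_1,\dots,s_T$ be given states such that every antecedent contains one of them. For large $m$, one can estimate $-\log Z(H)$ to within $O(T)$ using $T(m+1)$ calls on bases with $m+\lceil\gamma m\rceil+1$ factors. The remaining work is polynomial in $2^m$ and $T$.*

**Proof.** We first compare $\rho_1=\rho_{H_1}(s)$ with $\rho_2=\rho_{H_2}(t)$, where $H_1,H_2$ are bases in the class on $m$ factors. By negating factors in each base, assume $s=t=\mathbf 1$. Put $g=\lceil\gamma m\rceil$, and place copies of $H_1$ and $H_2$ in
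$$\{1\}\times\{0,1\}^m\times\{1\}^g\qquad\text{and}\qquad\{0\}\times\{0,1\}^m\times\{1\}^g.$$
By multiplicativity, their union has $\rho(a)=\rho_1$ and $\rho(b)=\rho_2$. It involves at most $2^{m+1}\le2^{(1-\gamma/3)d}$ states, where $d=m+g$.

Apply the case of Lemma 2 that stays in the class, taking $k=\lfloor d/3\rfloor$ in case (a), and call the estimator. By (4), an answer of at least $1/2$ implies $\alpha\ge2\delta-o(1)$, and hence $\rho_1\ge\delta\rho_2$. An answer below $1/2$ similarly implies $\rho_2\ge\delta\rho_1$.

For $0\le j\le m$, each class contains a reference base with $\rho(\mathbf 1)=\Theta(2^j)$. In class (a), take $R_{j,\lfloor j/3\rfloor}$ on the first $j$ factors and use Theorem 2(ii). In class (b), take a star centered at $\mathbf 1$ with $2^j-1$ leaves.

Compare $\rho_1$ with each reference in turn. Let $j$ be the first index giving an answer below $1/2$, or $m+1$ if there is none. The comparisons at $j-1$ and $j$, together with $1\le\rho_1\le2^{m+1}$, show that $\log\rho_1=j+O(1)$. Finally,
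$$\frac1{Z(H)}=\prod_{i=1}^T\rho_{H-s_1-\cdots-s_{i-1}}(s_i),$$
and each factor can be estimated in this way. ∎

### Laying Out a Graph

Let $G$ be a simple graph with $v$ vertices and maximum degree at most a constant $\Delta$. Write $\tau(G)$ for the size of a smallest vertex cover. Fix integers $r\ge\Delta+3$ and $K\ge1$, and put
$$h=\left\lceil\frac{\log v}{r-3}\right\rceil,\qquad q=2^h,\qquad d=Kh.$$
Implied constants below may depend on $\Delta$, $r$ and $K$.

A *line* in $[q]^r$ is obtained by fixing all coordinates but one, called its direction. If each coordinate is encoded by $h$ factors, a line is defined by a conjunction of literals. The next proof uses random intermediate points, as in the routing method of Valiant and Brebner [12].

**LEMMA 4.** *In polynomial time one can delete $o(v)$ edges from $G$ to obtain a graph $G_0$ with the following layout. Let $G'$ be obtained by replacing each edge of $G_0$ by a path of $2r+1$ edges and discarding isolated vertices. The vertices of $G'$ are distinct points of $[q]^r$. Each edge $f$ has a line $\ell_f$ through its endpoints, and two such lines meet only in a common endpoint of their edges.*

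**Proof.** Give each vertex of $G$ an independent uniform point, and number its incident edges with distinct numbers from $[\Delta]$. Suppose the edge $pp'$ has number $i$ at $p$ and $j$ at $p'$. Walk from $p$ to $p'$ in $2r+1$ steps with directions
$$i,\ r,\ r-1,\ \dots,\ 2,\ 1,\ 2,\ \dots,\ r-1,\ r,\ j.$$
Each step overwrites its coordinate with a fresh uniform value, except that the last step in each direction writes the coordinate of $p'$. Every coordinate of every point is then one of a collection of independent uniform variables. Each step determines a line, and two lines meet exactly when they agree outside their directions.

Steps that share a vertex of the subdivided graph have different directions, so their lines meet only there. Call it a *conflict* if the lines of any other two steps meet, or if the endpoints of a step coincide. The latter has probability $1/q$.

Steps belonging to disjoint edges of $G$ use different variables, so their lines meet with probability at most $q^{2-r}$.

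Steps belonging to the same edge, or to adjacent edges, lie on a single walk. (For adjacent edges, join the two walks at their common vertex.) Along this walk an overwritten variable never returns. Consecutive directions differ, and no four consecutive directions have the form $x,y,x,y$. Hence between any two nonconsecutive steps there is a step whose direction differs from both of theirs. In that coordinate the two lines use different variables, so they meet with probability at most $1/q$.

Since $v\le q^{r-3}$, the expected number of conflicts is
$$O(v^2q^{2-r}+v/q)=O(v/q)=o(v).$$
Each conflict is a conjunction of equalities between variables, so its conditional probabilities are easy to compute. Fix the variables one at a time without increasing the conditional expectation. Then delete the edges of $G$ involved in conflicts. The remaining lines meet only as prescribed and no step has coincident endpoints, which also makes the remaining vertices distinct. ∎

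Add $d$ further factors, so that states are pairs $(p,x)$ with $p\in[q]^r$ and $x\subseteq[d]$. Define the conjunctive base $H_G$ to consist of the antecedents
$$\ell_f\times\{x:x\supseteq I\},\qquad f\text{ an edge of }G',\quad I\subseteq[d],\quad |I|=\lfloor d/3\rfloor.$$
For a set $U$ of vertices of $G'$, let $\operatorname{unc}(U)$ be the number of edges with no endpoint in $U$. Put
$$c^*=\min_U\bigl[(K+1)|U|+K\operatorname{unc}(U)\bigr].$$

**LEMMA 5.** *If $G_0$ has $e_0$ edges, then*
$$-\log Z(H_G)=hc^*+O(v\log h),\qquad\bigl|c^*-r(K+1)e_0-K\tau(G_0)\bigr|\le\Delta v.$$

**Proof.** Use Poisson arrivals. The *fiber* over a point $p$ consists of the $q^K$ states $(p,x)$, and its *top* is the positive world with state $(p,[d])$. The *interior* of a line consists of its $q-2$ points other than the endpoints of its edge. By Lemma 4, interiors are disjoint and contain no vertices.

For the lower bound on $Z$, take $U$ attaining $c^*$ and put $t_0=q^{-K-1}$. Require that by time $t_0$:

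- no negative world has arrived over any of the lines;
- the top over each vertex in $U$ has arrived;
- for each uncovered edge, some top over its interior has arrived.

These requirements are independent, and together they make all the counterfactuals true. The first has probability at least $e^{-O(v)}$. The others have probability $\Omega(q^{-K-1})$ per vertex and $\Omega(q^{-K})$ per edge. Thus $Z(H_G)\ge q^{-c^*}2^{-O(v)}$.

For the upper bound, put $t_1=d^2q^{-K-1}$. Call a vertex *active* if, by time $t_1$, its top has arrived or its fiber has received at least $K+1$ positive draws. Vertices are active independently, each with probability at most
$$t_1+(q^Kt_1)^{K+1}\le2d^{2K+2}q^{-K-1}.$$

Condition on all arrivals in the fibers over vertices, and consider an edge $f$ with no active endpoint. The positive draws over its endpoints up to time $t_1$ give a collection $Y$ of at most $2K$ proper subsets of $[d]$. The number of draws over its interior by that time is Poisson with mean at least $d^2$. The first $L$ interior draws therefore have these properties:

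- they all arrive by time $t_1$, except with probability $e^{-\Omega(d^2)}$;
- none is a top, except with probability at most $L2^{-d}$;
- one is exposed, except with probability $O(4^{-d})$, by Lemma 1(a).

When all three hold, a counterfactual belonging to $f$ is false. For large $v$, the conditional probability that all the counterfactuals of $f$ hold is thus at most $d^22^{-d}=d^2q^{-K}$. Different edges are conditionally independent, because their interiors are disjoint. Summing over the possible active sets gives
$$Z(H_G)\le\sum_U\bigl(2d^{2K+2}q^{-K-1}\bigr)^{|U|}\bigl(d^2q^{-K}\bigr)^{\operatorname{unc}(U)}\le q^{-c^*}d^{O(v)}.$$
This proves the first assertion.

For the second, fix the set $U_0$ of original vertices in $U$. A subdivided edge with $j$ endpoints in $U_0$ has $2r+1-j$ consecutive edges left to pay for. An internal vertex costs $K+1$ and covers at most two of them, while an uncovered edge costs $K$. It is optimal to cover them in pairs and leave at most one uncovered. For $j=0,1,2$, the cost is $r(K+1)$ plus $K$, $0$, $-1$ respectively.

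Let $n_j(U_0)$ count the edges of $G_0$ with $j$ endpoints in $U_0$. Then
$$c^*=r(K+1)e_0+\min_{U_0}\Bigl[K\bigl(|U_0|+n_0(U_0)\bigr)+|U_0|-n_2(U_0)\Bigr].$$
The minimum of $|U_0|+n_0(U_0)$ is $\tau(G_0)$, and $|U_0|-n_2(U_0)$ has absolute value at most $\Delta v$. ∎

### The Lower Bound

We use Dinur's PCP theorem [13], with the bounded-occurrence reduction of Papadimitriou and Yannakakis [14], in the following form. There is a polynomial-time map from 3-CNF formulas with $\mu$ clauses to 3-CNF formulas with at most $\mu(\log\mu)^{O(1)}$ clauses and a bounded number of occurrences of each variable. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a fixed positive fraction of the output clauses.

Given the output formula, form a graph on its occurrences of literals, joining two if they lie in one clause or contradict each other. Its independence number is the largest number of simultaneously satisfiable clauses. Hence there are constants $\Delta$ and $\kappa>0$ such that satisfiability reduces to estimating $\tau(G)$ to within $\kappa v$, where $G$ has degree at most $\Delta$ and $v\le\mu(\log\mu)^{O(1)}$ vertices. We may assume that $v$ is large.

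**Proof of Theorem 3.** For class (a), choose $K\ge2\Delta/\kappa$. Then choose $r$ large and $\gamma$ small, so that
$$(1+\gamma)\frac{r+K}{r-3}\le1+\varepsilon.$$
The base $H_G$ has $m=(r+K)h$ factors. Every antecedent contains one of the $O(v)$ states $(p,[d])$ with $p$ a vertex of $G'$. Lemma 3 therefore estimates $-\log Z(H_G)$ to within $O(v)$, using calls with $N=O(v^{1+\varepsilon})$. By Lemma 5, this determines $c^*$ to within $o(v)$, and hence $\tau(G_0)$ to within $\Delta v/K+o(v)$. Only $o(v)$ edges were deleted, so we obtain $\tau(G)$ to within $\kappa v$.

For class (b), let $G$ have $e$ edges and put $M=\lceil\log v\rceil$. Take one state for each vertex and $M$ further states for each edge, and pad the number of states to the next power of two. For each edge $pp'$ and each of its $M$ states $y$, include the antecedent $\{p,p',y\}$. Call this base $H$, and write $\tau=\tau(G)$.

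All the counterfactuals hold if $u_p>1-1/M$ on a smallest vertex cover and $u_s>-1+1/M$ on every other state in use. Thus
$$Z(H)\ge(2M)^{-\tau}\left(1-\frac1{2M}\right)^{v+Me}\ge M^{-\tau}2^{-O(v)}.$$
Conversely, choose for each edge the endpoint with the larger $|u_p|$. The counterfactuals then reduce to disjoint stars, each with at least $M$ leaves, whose centers form a vertex cover. A union bound over the $2^e$ possible choices gives $Z(H)\le2^eM^{-\tau}$. Hence
$$-\log Z(H)=\tau\log M+O(v).\tag{5}$$
Every antecedent contains one of the $v$ vertex states, and there are $(1+o(1))\log v$ factors. Lemma 3, with $\gamma=\varepsilon/2$, therefore gives $\tau$ to within $O(v/\log M)=o(v)$, again using calls with $N=O(v^{1+\varepsilon})$.

In both cases the number of calls and the remaining work are polynomial in $v$. An estimator running in time polynomial in $N$ would decide satisfiability in polynomial time. One running in time $2^{O(N^{1-\varepsilon})}$ would decide it in time
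$$\mu^{O(1)}\,2^{O(v^{1-\varepsilon^2})}=2^{o(\mu)},$$
contradicting ETH. ∎
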